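# THE PERIODS THAT A SUPERQUADRATIC HAMILTONIAN SYSTEM CAN OMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider smooth autonomous Hamiltonians on $\mathbb R^{2n}$, $n\ge2$, with $H(z)/|z|^2\to\infty$. We prove that a set of positive numbers is free of periods of nonconstant solutions for some such $H$ if and only if it is bounded and its closure has measure zero. Thus Rabinowitz's prescribed period theorem fails when the Ambrosetti–Rabinowitz condition is replaced by superquadratic growth, but survives for all large periods and on an open set of full measure. For $n\ge3$, any one period can be omitted even by a Hamiltonian of quartic growth with $(z,H_z)>2H$ for $z\neq0$. No period is omitted if $(z,H_z)-2H\to\infty$. We also show that a smooth, coercive, subquadratic Hamiltonian with bounded critical set has every large period.

*AMS subject classifications:* 34C25, 37J46, 58E05.

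*Key words:* Hamiltonian system, prescribed period, superquadratic, subquadratic, linking, monotonicity trick.

## SIGNIFICANCE AND EXPLANATION

An energy that grows faster than quadratically should produce fast oscillations of large amplitude, and hence oscillations of every period. The classical proofs use a differential inequality in addition to growth. We show that this is not a defect of the proofs, and we determine which periods can be lost without it.

## Introduction

Identify $z=(p,q)\in\mathbb R^{2n}$ with $p+iq\in\mathbb C^n$, let $J$ be multiplication by $i$, and consider

$$\dot z=JH_z(z).\tag{0.1}$$

Let $\operatorname{Per}(H)$ be the set of $T>0$ for which (0.1) has a nonconstant $T$ periodic solution. Periods need not be minimal, so $T\notin\operatorname{Per}(H)$ excludes every minimal period $T/k$. "Smooth" means $C^\infty$.

The first Hamiltonian application of the linking theorem of Benci and Rabinowitz [1] is a theorem of Rabinowitz [2]. It says that $\operatorname{Per}(H)=(0,\infty)$ if $H\in C^1$ and

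- $(H_1)$ $H\ge0$;
- $(H_2)$ $H(z)=o(|z|^2)$ at $0$;
- $(H_3)$ $0<H(z)\le\theta\,(z,H_z(z))$ for large $|z|$, with some $\theta\in(0,\frac12)$.

In fact $(H_3)$ alone suffices [3]. It implies

- $(S)$ $H(z)/|z|^2\to\infty$ as $|z|\to\infty$.

The linking argument needs only $(S)$ at infinity, while $(H_3)$ supplies compactness. Weaker substitutes for $(H_3)$ are known. For example, Fei [4] uses a power lower bound for $(z,H_z)-2H$ and a related upper bound for $H_z$. The monotonicity trick of Struwe [5], [6] is the usual way to obtain results for almost every value of a parameter without such bounds. To our knowledge it has not been decided whether $(S)$ gives every period. Our main result determines which sets of periods can be missing.

**Theorem 0.2:** *Let $n\ge2$ and $\mathcal T\subset(0,\infty)$. The following are equivalent.*

*(a) There is a smooth $H$ on $\mathbb R^{2n}$ satisfying $(S)$ with $\operatorname{Per}(H)\cap\mathcal T=\emptyset$.*

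*(b) $\mathcal T$ is bounded and its closure has Lebesgue measure zero.*

*If (b) holds, $H$ can be chosen to satisfy $(H_1)$, $(H_2)$ and to have $0$ as its only critical point.*

One might hope to recover all periods by prescribing the growth more exactly, or by retaining $(H_3)$ with $\theta=\frac12$. For $n\ge3$ even both together fail. Write $I_j=\pi|z_j|^2$.

**Theorem 0.3:** *Let $n\ge3$ and $Q=\sum a_jI_j$, where the $a_j>0$ are rationally independent. Let $F$ be smooth on $[0,\infty)$ with $F(0)=F'(0)=0$, $F''>0$ on $(0,\infty)$, and $F'\to\infty$. Given $T>0$ and a positive continuous function $\varepsilon(z)$, there is a smooth $H$ such that*

*(i) $|H-F(Q)|<\varepsilon$, and $H=F(Q)$ near $0$;*

*(ii) $(z,H_z)>2H>0$ for $z\ne0$, and $\liminf_{|z|\to\infty}\big((z,H_z)-2H\big)>0$;*

*(iii) $T\notin\operatorname{Per}(H)$.*

For instance, we can have $H=Q^2+o(1)$ at infinity, with all positive energy levels strictly star-shaped. The next theorem contains the existence half of Theorem 0.2. It also shows that the lower limit in (ii) cannot be infinite.

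**Theorem 0.4:** *Let $n\ge1$ and let $H$ be smooth. Suppose there is an $a>0$ such that $H-a|p|^2-\omega|q|^2$ is bounded below for every $\omega>0$. Then:*

*(i) $\operatorname{Per}(H)$ contains all sufficiently large $T$ and an open set of full measure in $(0,\infty)$.*

*(ii) If also $(z,H_z)-2H\to\infty$ as $|z|\to\infty$, then $\operatorname{Per}(H)=(0,\infty)$.*

**Remarks 0.5:** The hypothesis of Theorem 0.4 follows from $(S)$. It also holds for $\frac12|p|^2+V(q)$ when $V(q)/|q|^2\to\infty$. Our existence proofs use Sard's theorem and so require more regularity than [1]. We do not decide whether Theorem 0.3 holds for $n=2$, or whether a superquadratic second order system can omit a period.

The closest earlier picture concerns prescribed energy. Almost every level of a proper Hamiltonian on $\mathbb R^{2n}$ carries a closed orbit [5], [7], while Ginzburg and Herman found levels that carry none (see [8]). Their constructions are local. For prescribed period a local change cannot work, because it preserves $(H_3)$. The solutions forced by linking have to be moved to infinity.

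Several ideas below are borrowed. We apply Sard's theorem as in Sikorav's treatment of the action spectrum (see [7]); the conclusion resembles the generic smoothness of graph selectors [9]. We lengthen curves by the spiralling device of Nash [10]. Making a chosen set invariant by a $C^0$ small perturbation has an analogue in [11].

Two abstract results are proved in §1. An integrable example that omits $\mathcal T$, but does not yet satisfy $(S)$, is given in §2. Theorems 0.2 and 0.4 are proved in §3 and Theorem 0.3 in §4. Subquadratic systems are treated in §5.

## §1. Two abstract results

Let $\lambda=\frac12\sum(p_j\,dq_j-q_j\,dp_j)$ and $X_K=JK_z$, so that $\lambda(X_K)=\frac12(z,K_z)$. The 1-periodic solutions for $K$ are the critical points of the action

$$f_K(z)=A(z)-\int_0^1K(z)\,dt,\qquad A(z)=\oint_z\lambda .$$

Fix a smooth $\chi_0$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\chi_0'\le2$ on $(0,1)$.

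Let $H\ge0$ be smooth and tend to $\infty$ at infinity. Let $Q_\infty$ be a positive definite quadratic form with no nonzero 1-periodic solution. For $M>2$ choose smooth functions as follows:

- $\eta$ is nondecreasing on $[0,\infty)$ and constant on $[M+1,\infty)$, and $\eta(r)\le r$ with equality for $r\le M$;
- $0\le\zeta\le\eta$, and $\zeta=M-2$ on $[M-1,\infty)$;
- $\Psi\ge0$ vanishes on $\{H\le M+2\}$, and $\Psi-Q_\infty$ is constant outside a compact set.

For $0<T_1<T_2$ set

$$K_{T,s}=T\eta(H)+s\zeta(H)+\Psi,\qquad T_1\le T\le T+s\le T_2,\tag{1.1}$$

and $K_T=K_{T,0}$. The function $\eta(H)$ is an integral of all these systems. The operator $\mathcal Lz=-J\dot z-(Q_\infty)_z(z)$ is an isomorphism from $W^{1,2}$ to $L^2$, and the gradients of $K_{T,s}-Q_\infty$ are uniformly bounded. Hence the 1-periodic solutions of the family (1.1) form a compact set in $C^1$.

**Theorem 1.2:** *Suppose a number $c(K)$ is assigned to each $K$ in (1.1) so that*

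- *$(c_1)$ $c(K)$ is the action of a 1-periodic solution for $K$;*
- *$(c_2)$ $c(K)-c(K')\le\max(K'-K)$.*

*Put $c(T)=c(K_T)$. Let $\mathcal B$ be the set of $T\in[T_1,T_2]$ for which some 1-periodic solution for $K_T$ of action $c(T)$ meets $\{H\ge M\}$. Then $\mathcal B$ is closed and*

$$(M-2)\,|\mathcal B|\le c(T_1)-c(T_2).$$

The proof uses the following lemma.

**Lemma 1.3:** *For every $T$, the critical values of $f_{K_T}$ form a null set. For $T$ outside a null set $\mathcal N$, any two 1-periodic solutions for $K_T$ with equal action have the same value of $\eta(H)$.*

**Proof:** Let $\phi^t_S$ be the flow of $S\eta(H)+\Psi$. For $\xi=(x,S)\in\mathbb R^{2n+1}$ define the loop

$$z_\xi(t)=\phi_S^t(x)-t\big(\phi^1_S(x)-x\big),\qquad 0\le t\le1 .$$

The functions $a(\xi)=f_\Psi(z_\xi)$ and $b(\xi)=\int_0^1\eta(H(z_\xi))\,dt$ are smooth. Each 1-periodic solution for $K_T$ equals $z_\xi$ for a critical point $\xi$ of $a-Tb$. Sard's theorem gives the first assertion.

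If two such points $\xi,\xi'$ have equal action and $b(\xi)\ne b(\xi')$, then $(\xi,\xi')$ is a critical point of

$$\frac{a(\xi)-a(\xi')}{b(\xi)-b(\xi')},$$

with critical value $T$. Sard's theorem gives the second assertion. ∎

**Proof of Theorem 1.2:** By $(c_2)$, $c(K_{T,s})$ is continuous and $c(T)$ is nonincreasing. Compactness of the set of solutions shows that $\mathcal B$ is closed.

Let $T\in\mathcal B\setminus\mathcal N$, $T<T_2$. By Lemma 1.3, every solution for $K_T$ of action $c(T)$ lies in $\{H\ge M\}$. By compactness, for small $s\ge0$ every solution for $K_{T,s}$ of action $c(K_{T,s})$ lies in $\{H>M-1\}$. There $K_{T,s}=K_T+s(M-2)$, so $c(K_{T,s})+s(M-2)$ is a critical value of $f_{K_T}$. It is continuous in $s$ and lies in a null set, so it equals $c(T)$. Since $K_{T+s}\ge K_{T,s}$,

$$c(T+s)\le c(T)-s(M-2)\quad\text{for small } s>0 .$$

Thus $c'\le-(M-2)$ almost everywhere on $\mathcal B$, and the estimate follows by integration. ∎

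The numbers $c(K)$ will come from linking. Let $E$ be the space of loops $z=\sum \hat z_ke^{2\pi ikt}$ with $\|z\|^2=|\hat z_0|^2+\sum|k||\hat z_k|^2<\infty$. It embeds in $L^4$ and splits as $E^-\oplus E^0\oplus E^+$ according to the sign of $k$. We have $A(z)=\pi\|z^+\|^2-\pi\|z^-\|^2$. Let $E_l$ be the span of the modes $|k|\le l$, and let $e=(e^{2\pi it},0,\dots,0)$.

**Lemma 1.4:** *Let $\Sigma\subset E$ and let $D_l\subset E_l$ be compact convex sets. Suppose the image of every continuous $h:D_l\to E_l$ which is the identity on the relative boundary $\partial D_l$ meets $\Sigma$. Suppose also that, for all $l$ and all $K$ in (1.1), $f_K\ge\alpha$ on $\Sigma$, $f_K<\alpha$ on $\partial D_l$, and $f_K\le\gamma$ on $D_l$. Then there is a $c$ satisfying $(c_1)$, $(c_2)$ and $\alpha\le c\le\gamma$.*

**Proof:** Put $c_l(K)=\inf_h\max f_K\circ h\in[\alpha,\gamma]$ and $c=\limsup c_l$. Both satisfy $(c_2)$. The operator $\mathcal L$ preserves $E_l$, and the $L^2$ gradient of $f_K|E_l$ is $\mathcal L$ plus a map bounded independently of $l$. So the Palais–Smale condition holds, and the deformation lemma [12] shows that $c_l(K)$ is a critical value of $f_K|E_l$.

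The corresponding critical points are bounded in $W^{1,2}$. A subsequence along which $c_l\to c$ converges uniformly and in $E$ to a solution of action $c(K)$. ∎

The second result confines periodic solutions under perturbation. Constant solutions are counted in it.

**Proposition 1.5:** *Let $\mathcal T\ne\emptyset$ be bounded and closed in $(0,\infty)$, and let $H_*$ be continuous and tend to $\infty$ at infinity. Let $\mathcal F$ be a locally bounded set-valued vector field with closed graph and nonempty convex values. Suppose an open set $\mathcal O$ contains every solution of $\dot z\in\mathcal F(z)$ having a period in $\mathcal T$.*

*Then there is a positive continuous function $\delta(z)$ with the following property. If $K\in C^1$, $|K-H_*|\le1$, and each $(z,X_K(z))$ is within $\delta(z)$ of the graph of $\mathcal F$, then every solution for $K$ having a period in $\mathcal T$ lies in $\mathcal O$.*

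**Proof:** Since $K$ is conserved, each solution stays in one of the compact sets $\{j\le H_*\le j+3\}$, $j\in\mathbb Z$. These are locally finite, so it suffices to find a constant $\delta$ for each of them.

If none exists, we obtain uniformly Lipschitz solutions $z_i$ in that set, for tolerances tending to $0$, with periods $T_i\in\mathcal T$ and $z_i(0)\notin\mathcal O$. A subsequence converges locally uniformly. By convexity and the closed graph, the limit solves the inclusion [13]. The limit either has a period in $\mathcal T$ or, if $T_i\to0$, is constant. In both cases it lies in $\mathcal O$, a contradiction. ∎

We call a function *finely small* if it and its gradient are bounded by a sufficiently small positive continuous function.

**Corollary 1.6:** *Let $\mathcal T$ be as above. Let $K\in C^1$ be smooth near $0$, tend to $\infty$ at infinity, have $0$ as its only critical point, and satisfy $\operatorname{Per}(K)\cap\mathcal T=\emptyset$. Then there is a smooth $H$ with the same properties such that $H-K$ vanishes near $0$ and is as finely small as desired.*

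**Proof:** Mollify $K$ with a partition of unity, leaving it unchanged on a small ball $\mathcal O$ about $0$. Apply Proposition 1.5 with $\mathcal F=\{X_K\}$. ∎

## §2. An integrable example

**Proposition 2.1:** *Let $n\ge2$, and let $\mathcal T\neq\emptyset$ be bounded, closed in $(0,\infty)$, and null. There is a $C^1$ function $K\ge0$, equal to a positive multiple of $|z|^4$ near $0$ and with no other critical point, such that*

*(i) $\operatorname{Per}(K)\cap\mathcal T=\emptyset$;*

*(ii) $\liminf_{|z|\to\infty}K/|z|^2>0$;*

*(iii) $K/|z|^2\to\infty$ uniformly on each closed cone that meets the complex coordinate axes only at $0$.*

**Proof:** The set $\Lambda=\{k/T:k\ge1\text{ an integer},\ T\in\mathcal T\}$ is closed and null, and $\min\Lambda>0$. Fix $0<\alpha<\min\Lambda$. We first construct a nondecreasing unbounded $\rho\in C^1([0,\infty))$ with

$$\rho=\alpha\ \text{ on }[0,1],\qquad \rho'(y)=0\ \text{ whenever }\rho(y)\in\Lambda.\tag{2.2}$$

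Let $\Lambda'=\Lambda\cup\{\alpha\}$. Choose continuous $W_j:[\alpha,\infty)\to[0,1]$ which equal $1$ on $\Lambda'$, vanish at distance $\ge1/j$ from it, and have integral at most $2^{-j}$. Then $W=1+\sum W_j$ is locally integrable, continuous as a map into $[1,\infty]$, and infinite exactly on $\Lambda'$. On $[1,\infty)$ let $\rho$ be the inverse of $r\mapsto1+\int_\alpha^rW$. Then $\rho'=1/W(\rho)$, which gives (2.2).

Now put

$$h(I)=\sum_{j=1}^nI_j\,\rho(y_j),\qquad y_j=I_{j+1}+\dots+I_n .$$

Along a solution for $h$ each $I_j$ is constant, and $z_j$ rotates with frequency

$$\nu_j=\rho(y_j)+\sum_{i<j}I_i\,\rho'(y_i)\ge\alpha .$$

Suppose a nonzero solution has a period in $\mathcal T$, and let $j_1<\dots<j_r$ index its nonzero coordinates. Their frequencies all lie in $\Lambda$. First, $\nu_{j_1}=\rho(y_{j_1})\in\Lambda$, so $\rho'(y_{j_1})=0$. Hence $\nu_{j_2}=\rho(y_{j_2})\in\Lambda$, and so on. Finally $\nu_{j_r}=\rho(0)=\alpha\notin\Lambda$, a contradiction.

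Let $K=\gamma(h)$, where $\gamma$ is smooth, $\gamma(r)=r^2$ near $0$, $0<\gamma'\le1$ for $r>0$, and $\gamma'=1$ for $r\ge\alpha$. The frequencies change only where $h<\alpha$. There $\sum I_j<1$, so the new frequencies lie in $(0,\alpha]$. This proves (i), and (ii) follows from $h\ge\alpha\pi|z|^2$.

On a cone as in (iii), at least two of the $I_j$ exceed $c|z|^2$ for some fixed $c>0$. Thus $h\ge c|z|^2\rho(c|z|^2)$ there. ∎

## §3. Superquadratic systems

**Proof of Theorem 0.4:** After a translation, the addition of a constant, and a decrease of $a$, we may assume $\min H=H(0)=0$. Choose $T_2$ with $T_2H\le|z|^2$ near $0$, and let $0<T_1<T_2$. Put

$$Q_\infty=T_1a|p|^2+\omega|q|^2,\qquad T_1a\,\omega=16 .$$

Then $T_1H\ge Q_\infty-b$ for some $b$.

A scaling $(p,q)\mapsto(\kappa p,q/\kappa)$ turns $Q_\infty$ into $4|z|^2$ and preserves $A$ and $E_1$. Since $\pi<4<2\pi$, $Q_\infty$ has no nonzero 1-periodic solution, and $f_{Q_\infty}$ is negative definite on $E_1$. This form couples the mode $k$ only with the modes $\pm k$. Hence for some $\delta>0$,

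$$f_{Q_\infty}(z)\le-\delta\|z\|_{L^2}^2\quad\text{on }E^-\oplus E^0\oplus\mathbb Re.\tag{3.1}$$

Let $\varrho$ be smooth, with $(r-1)_+\le\varrho(r)\le r_+$ and $\varrho(r)=r-1$ for $r\ge2$. In (1.1) take $\Psi=\varrho\big(Q_\infty-b-T_1(M+2)\big)$. Considering $H\le M$ and $H\ge M$ separately, we find for every $K$ in (1.1)

$$K\ge Q_\infty-b',\qquad b'=b+2T_1+1 .\tag{3.2}$$

The constant $b'$ does not depend on $M$.

We also have $0\le K\le|z|^2+C_M|z|^4$. Therefore $f_K\ge\alpha>0$ on a small sphere $\Sigma$ about $0$ in $E^+$. Let

$$D_l=\{y+re:\ y\in(E^-\oplus E^0)\cap E_l,\ \|y\|_{L^2}\le R,\ 0\le r\le R\}.$$

By (3.1), (3.2) and $K\ge0$, for large $R$ we have $f_K\le b'$ on $D_l$ and $f_K\le0$ on $\partial D_l$. The sets $\Sigma$ and $\partial D_l$ link in the sense required by Lemma 1.4; this is the usual degree argument [1, Lemma 1.3], [12]. We obtain $c$ with $0<c\le b'$.

By Theorem 1.2, for $T\in(T_1,T_2)$ outside a closed set of measure at most $b'/(M-2)$, there is a 1-periodic solution for $TH$ with

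$$0<f_{TH}(z)\le b'.\tag{3.3}$$

It is nonconstant because $H\ge0$, so $T\in\operatorname{Per}(H)$. Letting $M\to\infty$ and then $T_1\to0$, we see that $\operatorname{Per}(H)$ contains an open set $U$ of full measure in $(0,T_2)$. It then contains $\bigcup_{k\ge1}kU$, which is open and has full measure in $(0,\infty)$. This union contains a half line because $U$ contains an interval. This proves (i).

For (ii) it suffices to treat small $T$. By Yorke's bound [14], the periods of nonconstant solutions in $\{H\le1\}$ are bounded away from zero. So for small $T$, taking $T_1=T/2$, there are $T^{(j)}\to T$ and solutions $z^{(j)}$ satisfying (3.3) whose energy exceeds $1$. With respect to the original origin,

$$f_{T^{(j)}H}(z^{(j)})=T^{(j)}\int_0^1\Big(\tfrac12\big(z^{(j)},H_z(z^{(j)})\big)-H(z^{(j)})\Big)dt .$$

The integrand tends to $\infty$ with $|z|$, so each $z^{(j)}$ meets a fixed compact set. The energies are therefore bounded, and a subsequence converges to a 1-periodic solution for $TH$ with $H\ge1$ and $f_{TH}\ge0$. Such a solution is nonconstant. ∎

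We now make the example of §2 superquadratic by symplectic changes of variable. They coil the coordinate axes so as to bring distant points much closer to $0$.

A *link* is a finite union $L$ of disjoint embedded circles in $S^{2n-1}$ on whose tangents $\lambda\ne0$. Say that $K$ has *type* $(L,\kappa)$, where $\kappa>0$, if $\liminf_{|z|\to\infty}K/|z|^2\ge\kappa$ and $K/|z|^2\to\infty$ uniformly on every closed cone disjoint from $L$.

**Lemma 3.4:** *Let $n\ge2$ and let $L$ be a link. There is a smooth family of Hamiltonians $W_s$, $0\le s\le1$, on $\mathbb R^{2n}\setminus\{0\}$, homogeneous of degree two, whose flow $\Phi_s$ satisfies*

$$|\Phi_s(x)|^2\le2,\qquad|\Phi_1(x)|^2\le\tfrac14\qquad(x\in L).$$

*Moreover $\Phi_1$ maps the cone over $L$ to the cone over a link $L'$.*

**Proof:** By the contact neighborhood theorem [15, §2.5], each component of $L$ has a neighborhood with coordinates $(\vartheta,w)\in\mathbb R/\mathbb Z\times\mathbb C^{n-1}$ in which it is $\{w=0\}$ and $\lambda=G\,(d\vartheta+\lambda_w)$. Here $G>0$ and $\lambda_w$ is the standard form in $w$. Choose $r>0$ so that $G(\vartheta,w)\ge\frac12G(\vartheta,0)$ for $|w|\le r$, and an integer $N$ with $\pi Nr^2\ge7$. The curves

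$$\gamma_s(\vartheta)=(\vartheta,\ sre^{2\pi iN\vartheta},0,\dots,0)$$

are embedded and satisfy $\lambda(\gamma_s')\ge\frac12(1+\pi Ns^2r^2)\,\lambda(\gamma_0')$.

An isotopy of closed contact submanifolds extends to a contact isotopy [15, §2.6]. So there is an isotopy $\psi_s$ of the sphere with $\psi_s\gamma_0=\gamma_s$ and $\psi_s^*\lambda=\sigma_s\lambda$. On $L$ we have $\sigma_s\ge\frac12$ and $\sigma_1\ge4$. The maps

$$\Phi_s(tx)=t\,\sigma_s(x)^{-1/2}\psi_s(x),\qquad t>0,\ |x|=1,$$

preserve $\lambda$. Their generating vector field $X_s$ is therefore Hamiltonian, with $W_s=\lambda(X_s)$. ∎

**Lemma 3.5:** *Let $K$ have type $(L,\kappa)$. For every sufficiently large $R$ there is a symplectic diffeomorphism $g$ of $\mathbb R^{2n}$, equal to the identity for $|z|\le R$, such that $K\circ g^{-1}$ has type $(L',2\kappa)$ and is at least $\frac\kappa4|z|^2$ for $|z|\ge R$.*

**Proof:** Put $b(z)=\chi_0(\epsilon\log(|z|/R))$, where $0<\epsilon<1$. Let $g$ be the time one map of $b(z)W_{sb(z)}(z)$, with $s$ as time. Since $|b_z|\le2\epsilon/|z|$, the terms of the vector field that contain $b_z$ are $O(\epsilon|z|)$. Along a trajectory $|z|$ changes by a bounded factor, so $b$ changes by $O(\epsilon)$. If $b$ is frozen at $b_0$, the time one map is $\Phi_{b_0}$. Gronwall's inequality gives

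$$|g(z)-\Phi_{b(z)}(z)|\le C\epsilon|z|,$$

with $C$ independent of $\epsilon$ and $R$.

Fix $\epsilon$ small. There are then an open cone $U\supset L$ and a constant $C'$, both independent of $R$, such that

$$|g(z)|^2\le3|z|^2\ \text{ and }\ |\Phi_1(z)|^2\le\tfrac13|z|^2\ \text{ on }U,\qquad|g(z)|^2\le C'|z|^2\ \text{ everywhere}.$$

For large $R$ and $|z|\ge R$ we have $K\ge\frac34\kappa|z|^2$, and $K\ge C'\kappa|z|^2$ off $U$. Hence $K(z)\ge\frac\kappa4|g(z)|^2$ for $|z|\ge R$. Finally $g=\Phi_1$ outside a compact set, which gives the asserted type. ∎

**Proof of Theorem 0.2:** Theorem 0.4 (i) shows that (a) implies (b).

Assume (b). We may take $\mathcal T$ nonempty and closed in $(0,\infty)$. The function $K_0$ given by Proposition 2.1 has type $(L,\kappa)$ for some $\kappa>0$, where $L$ consists of the unit circles in the coordinate axes. Apply Lemma 3.5 repeatedly, with radii $R_j\uparrow\infty$, to obtain $K_{j+1}=K_j\circ g_j^{-1}$.

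There is a $C^1$ function $K_\infty$ equal to $K_j$ on $|z|\le R_j$ for every $j$. It satisfies

$$K_\infty(z)\ge2^{j-2}\kappa|z|^2\qquad(R_j\le|z|\le R_{j+1}),$$

so $(S)$ holds. A periodic solution or equilibrium for $K_\infty$ lies in some ball $|z|<R_j$, and thus corresponds to one for $K_0$ with the same period. Hence $\operatorname{Per}(K_\infty)\cap\mathcal T=\emptyset$, and $0$ is the only critical point. Corollary 1.6 gives a smooth $H$ with these properties. It is a positive multiple of $|z|^4$ near $0$, and $0$ must be its minimum, so $(H_1)$ and $(H_2)$ hold. ∎

## §4. The borderline case $\theta=\frac12$

This section proves Theorem 0.3. Replacing $F$ by $TF$ and $\varepsilon$ by $T\varepsilon$, we take $T=1$. Put $H^0=F(Q)$ and

$$\mathcal D(K)=\tfrac12(z,K_z)-K=\lambda(X_K)-K .$$

Then $\mathcal D(H^0)=QF'(Q)-F(Q)$ is a positive increasing function of $Q>0$.

By rational independence, the nonconstant 1-periodic solutions for $H^0$ are the circles in the $j$-th axis on which $a_jF'(Q)$ is a positive integer $k$. Their energies are distinct and tend to $\infty$. To each circle $\Gamma$ we attach a half cylinder $C$ reaching to infinity. We make $C$ consist of 1-periodic solutions, and then slow all of them down slightly.

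Steps 1 and 2 are carried out for one circle after another, in order of increasing energy. We describe them for $j=1$.

**Step 1. A small change near $\Gamma$.** Fix an integer $N>\max a_i/a_1$. Near $\Gamma$ use the coordinates

$$\vartheta=\frac{\arg z_1}{2\pi},\qquad u=I_1+N\sum_{i\ge2}I_i,\qquad w_i=z_ie^{-2\pi iN\vartheta}\quad(i\ge2).$$

They are symplectic, since $\lambda=u\,d\vartheta+\lambda_w$. Write $w_2=x+iy$, and let $\mathbf e$ be the unit vector in the $x$ direction. For any Hamiltonian $K$ we have $\dot\vartheta=K_u$ and $\dot y=K_x$. Put

$$P(w)=\pi\sum_{i\ge2}(N-a_i/a_1)|w_i|^2,\qquad v=u-P(w)=Q/a_1 .$$

Then $\Gamma=\{u=u_0,\ w=0\}$ for some $u_0$, and

$$H^0=\ell+\varphi(v),\qquad\ell=kv-\beta .\tag{4.1}$$

Here $\beta>0$ is the value of $\mathcal D(H^0)$ on $\Gamma$, $\varphi(u_0)=\varphi'(u_0)=0$, and $\varphi''>0$. The flow of $\ell$ rotates each $w_i$ with irrational frequency, so its 1-periodic solutions have $w=0$. Write $\varphi=\varphi_-+\varphi_+$, where $\varphi_-$ vanishes for $v\ge u_0$ and $\varphi_+$ vanishes for $v\le u_0$.

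Let $V=\{|v-u_0|<\delta,\ P<\delta\}$. Take $\delta$ so small that on $\overline V$

$$|\varphi'|<\tfrac12,\qquad kP+x|w|^2\ge\tfrac12kP,\qquad\mathcal D(H^0)>\tfrac12\beta .$$

We also require that $\overline V$ miss the cylinders already constructed, and that the energy ranges of the sets $\overline V$ for different circles be disjoint.

Let $\mu(r_1,r_2)$ be a concave smoothing of $\min(r_1,r_2)$ on $[0,\infty)^2$, homogeneous of degree one and smooth off the origin. Choose it with $\mu=r_1$ for $r_2\ge2r_1$, $\mu=r_2$ for $r_1\ge2r_2$, and $\mu_1>0$ for $r_1<2r_2$. Its partial derivatives $\mu_1,\mu_2$ lie in $[0,1]$.

For $\tau\ge0$ put

$$g_\tau(w)=(x+\tau)\big(|w+\tau\mathbf e|^2+\tau^2\big).$$

Then

$$\partial_xg_\tau\ge|w+\tau\mathbf e|^2+\tau^2,\qquad\partial_\tau g_\tau=|w+\tau\mathbf e|^2+(x+\tau)^2+(x+2\tau)^2 .\tag{4.2}$$

Let $0<\Delta\ll\delta$ and $u_i=u_0+i\Delta$. Choose smooth functions $\tau(u)$ and $d(u)$ such that

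- $\tau=0$ for $u\le u_2$, and $0<\tau'\le\Delta$ for $u>u_2$;
- $d=0$ for $u\le u_3$, $0\le d'=O(\Delta)$, and $d(u_4)>2\varphi(u_4)$.

Set $b=kP+g_{\tau(u)}+d(u)$. On $V$ we have $b\ge\frac12kP$ and $b_u\ge0$, with $b_u>0$ for $u>u_2$. Define

$$H^1=\ell+\varphi_-(v)+\mu(\varphi_+(v),b)\quad\text{on }V\cap\{u\le u_4\},\tag{4.3}$$

and $H^1=H^0$ outside these sets.

The function $H^1$ is $C^1$, because both arguments of $\mu$ have zero gradient wherever they vanish. It differs from $H^0$ only where $u_0\le v\le u<u_4$ and $b\le2\varphi_+$. There $|w|=O(\Delta)$, so $H^1-H^0$ is $O(\Delta)$ in $C^1$. For small $\Delta$ we thus have $\mathcal D(H^1)>\beta/2$ and $k-1<H^1_u<k+1$ on $V$. Moreover $H^1-H^0(\Gamma)$ has the sign of $v-u_0$, and

$$H^1_u=k+\varphi_-'+\mu_1\varphi_+'+\mu_2b_u\qquad(u\le u_4).\tag{4.4}$$

**Step 2. The cylinder.** We construct a proper embedding $c(u,\vartheta)$, $u\ge u_0$, with image $C$, such that

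$$c^*\lambda=u\,d\vartheta,\qquad H^1\circ c=ku-\beta .\tag{4.5}$$

Initially $C$ is a graph $w=x(u)\mathbf e$. For $u\le u_2$ take $x(u)=0$.

For $u_2<u<u_0+\delta$, consider $H^1-ku+\beta$ on the segment of the negative $x$ axis where $v\ge u_0$. It is negative at the end where $v=u_0$ and positive at $x=0$. For $u\le u_4$ its $x$ derivative is

$$-\big((1-\mu_2)k+\mu_1\varphi_+'\big)P_x+\mu_2\,\partial_xg_\tau>0\qquad(x<0),$$

and for $u\ge u_4$ the derivative is $-(k+\varphi')P_x>0$. Let $x(u)$ be its unique zero.

For $u_1\le u\le u_3$ we have $2b<\varphi_+$ near $w=-\tau\mathbf e$, since $\tau=O(\Delta^2)$. Thus in this range

$$x(u)=-\tau(u),\qquad H^1=ku-\beta+g_{\tau(u)}\ \text{ near }C.\tag{4.6}$$

In particular $x(u)$ is smooth across $u_2$. For $u\ge u_4$ the graph satisfies $kP=\varphi(v)$, that is, $u=v+\varphi(v)/k$.

To continue $C$ we keep this last relation and use $v$ as parameter. Choose $u_4<v_0<v_1<\cdots\to\infty$ with $v_1$ close to $u_4$. Choose smooth $\psi_r(v)\ge0$ with $\sum\psi_r^2=1$, where $\psi_0>0$ exactly for $v<v_1$, and $\psi_r>0$ exactly on $(v_{r-1},v_{r+1})$ for $r\ge1$. Let $i(r)=2$ for even $r$ and $i(r)=3$ for odd $r$. With $N_0=N$ and large integers $N_r\ge N$, put

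$$z_{i(r)}=-\psi_r(v)\left(\frac{\varphi(v)}{k\pi\,(N_r-a_{i(r)}/a_1)}\right)^{1/2}e^{2\pi iN_r\vartheta}\quad\text{where }\psi_r>0 .$$

All remaining coordinates except $z_1$ are zero. The coordinate $z_1$ is the positive multiple of $e^{2\pi i\vartheta}$ for which $Q=a_1v$.

For $u_4\le v\le v_0$ this is the previous graph. Each circle of $C$ lies in a torus $\{I=\text{const}\}$ and has an integer winding vector $m$ with $m_1=1$. Since $\sum m_iI_i=v+\varphi(v)/k=u$, (4.5) holds.

We make two further choices.

- The $N_r$, $r\ge1$, are so large that the tori meeting $C$ miss all earlier cylinders. This is possible because the earlier cylinders avoid the axes at these energies.
- The $v_r$ avoid every $v$ for which $(1-\sigma)F'(a_1v)(a_1,a_i)+\sigma k(1,m')\in\mathbb Z^2$ for some $\sigma<1$, $m'\in\mathbb Z$ and $i\in\{2,3\}$. There are only countably many such $v$, since $(a_1,a_i)$ and $(1,m')$ are linearly independent.

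Outside $V$, a point of $C$ has three nonzero coordinates, except at $v=v_r$, where it has two.

We have $X_{H^1}=k\,\partial_\vartheta c$ on $C$ for $u\le u_2$. These vectors differ for $u>u_2$: on the graph because $H^1_x>0$, and afterwards because $a_i/a_1$ is irrational.

Now suppose Steps 1 and 2 have been done for all circles. The cylinders are disjoint and locally finite. Let $\mathcal F$ be the segment joining $X_{H^1}$ to $k\,\partial_\vartheta c$ at points of the cylinders, and $\{X_{H^1}\}$ elsewhere.

**Lemma 4.7:** *Every nonzero 1-periodic solution of $\dot z\in\mathcal F(z)$ lies in one of the cylinders.*

**Proof:** The inclusion conserves $H^1$. Outside compact subsets of the sets $V$ it conserves every $I_i$, so each $V$ is invariant.

Consider first a solution outside all the sets $V$. It stays in one torus. This torus meets a cylinder, since otherwise the solution would be one of the circles $\Gamma$. It meets only one. Integrating the angular velocities of the nonzero coordinates shows that

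$$(1-\sigma)F'(Q)\,a+\sigma k\,m$$

is an integer vector. Here $a$ and $m$ are restricted to those coordinates, and $\sigma\in[0,1]$ is the mean weight of $k\,\partial_\vartheta c$ in $\dot z$.

Suppose $\sigma<1$. With three nonzero coordinates, $a$ would lie in the span of two integer vectors, contrary to rational independence. The case of two is excluded by the choice of the $v_r$. So $\sigma=1$ and the solution lies in $C$.

Consider next a solution in $V$. The sign of $v-u_0$ is constant along it. If $v<u_0$, then $k-1<\dot\vartheta<k$, which is impossible. If $v=u_0$, it is a solution for $\ell$ and so equals $\Gamma$.

If $v>u_0$, then $k\le\dot\vartheta<k+1$, so $\dot\vartheta=k$ almost everywhere. At points off $C$ this forces $u\le u_4$ and, by (4.4), $\mu_1=0$. Then $\mu_2=1$ and $b_u=0$. So at such points $u\le u_2$, $w\neq0$, and $\dot y=\partial_xg_0>0$. But the points of $C\cap V$ with $u\le u_2$ have $y=0$. The solution can therefore neither avoid $C$ nor leave it and return. ∎

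**Step 3. Making the cylinders invariant.** In each use of Proposition 1.5 below, $\mathcal T=\{1\}$ and $\mathcal O$ is a disjoint union of neighborhoods of the cylinders and a small ball about $0$. The Hamiltonian remains $H^0$ on that ball.

We first choose symplectic coordinates $(u,\vartheta,w)$ on a neighborhood $U$ of all of $C$, in which $c(u,\vartheta)=(u,\vartheta,0)$. For $u\le u_2+\Delta/2$ they are obtained from the coordinates of Step 1 by the symplectic substitution

$$(u,\vartheta,w)\mapsto\big(u,\ \vartheta-\tau'(u)y,\ w+\tau(u)\mathbf e\big).$$

For $u>u_2$, (4.5) shows that $X_{H^1}-k\,\partial_\vartheta c$ is a nowhere zero section of the symplectic normal bundle of $C$. By (4.6) it is initially $\tau^2\partial_y$. Since $C$ retracts onto its initial part, the initial normal frame extends to a symplectic frame in which this section is always a positive multiple of $\partial_y$. The relative symplectic neighborhood theorem [16] then extends the coordinates.

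On $U\cap\{u\ge u_1\}$ write

$$H^1=ku-\beta+g_0+R,\qquad g_0=x|w|^2 .$$

Then $R=\tau^2x$ for $u\le u_2+\Delta/2$. For $u>u_2$ we have $R=s(u,\vartheta)x+O(|w|^2)$ with $s>0$. Shrinking $U$ and completing a square, we obtain

$$R_x\ge0,\qquad xR\ge-\kappa(u)|w|^4,\tag{4.8}$$

with $\kappa>0$ locally bounded. We may also assume that $H^1$ and $ku-\beta+g_0$ are within $k\Delta/3$ of $ku-\beta$ on $U\cap\{u\ge u_1\}$.

Let $\chi(u,r)\in[0,1]$, $r=|w|$, vanish near $C$ and equal $1$ outside a thin closed tube in $U$. Let it satisfy $0\le r\chi_r\le\delta_1(u)$, where $\delta_1\le1/(2\kappa)$. The tube and $\delta_1$ can be made as small as we wish while $\chi_u$ stays bounded: patch functions $\chi_0(1+\epsilon_j\log(r/r_j))$ with a fixed partition of unity in $u$. Define

$$H^2=ku-\beta+g_0+\chi R\quad\text{on }U\cap\{u\ge u_1\},$$

and $H^2=H^1$ elsewhere. Nothing changes for $u\le u_2$. By (4.8),

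$$\dot y=H^2_x\ge|w|^2+\chi_r\,\frac{xR}{r}\ge\tfrac12|w|^2\quad\text{on }U\cap\{u\ge u_1\}.\tag{4.9}$$

The term $R\,d\chi$ is $O(\delta_1+r)$, locally uniformly in $u$. So in the tube $X_{H^2}$ is as close as we wish to $(1-\chi)k\,\partial_\vartheta c+\chi X_{H^1}$, evaluated at the base point on $C$. This has two consequences.

First, (4.5) gives $\lambda(k\,\partial_\vartheta c)-H^1=\beta$ on $C$, and $\mathcal D(H^1)>\beta/2$ there. Hence $\mathcal D(H^2)>\beta/2$ in the tube.

Second, by Lemma 4.7 and Proposition 1.5, every nonzero 1-periodic solution for $H^2$ lies in some $U$. If it stays in $u\le u_2$, it is a solution for $H^1$ and lies in $C$. Otherwise conservation of energy keeps it in $u>u_1$, and (4.9) gives $w=0$. Thus the nonzero 1-periodic solutions for $H^2$ are exactly the circles of the cylinders.

**Step 4. Restoring the normal rotation.** Define $v=u-P(w)$ and $\ell=kv-\beta$ in the new coordinates. On a smaller neighborhood $U'$ of $C$,

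$$H^2=\ell+\varphi_-(v)+B,$$

where $B=\mu(\varphi_+(v),kP+g_0)$ for $u\le u_1$ and $B=kP+g_0$ for $u\ge u_1$.

We have $B\ge0$, $B_u\ge0$, $B=O(r^2)$ and $dB=O(r)$. For the last estimate, note that $\mu_1\ne0$ implies $\varphi_+=O(r^2)$ and hence $\varphi_+'=O(r)$. Also $B>0$ exactly when $v>u_0$ and $w\ne0$. We take $U'$ so thin that $B_u+2B<1$. Put

$$H^3=\ell+\varphi_-(v)+\tilde\chi B,\qquad\tilde\chi=\chi_0(u-\sigma(r)),$$

where $\sigma$ is smooth and nonincreasing, $\sigma(0+)=\infty$, and $|\sigma'|\le1/r$. The cutoff $\tilde\chi$ vanishes near $C$. By letting $\sigma$ grow slowly enough, we make $\tilde\chi=1$ for $u\ge u_0$ outside any prescribed tube about $C$. Then $H^3-H^2$, extended by zero, is finely small. By Proposition 1.5, each nonzero 1-periodic solution for $H^3$ lies in some $U'$.

The cases $v<u_0$ and $v=u_0$ are as in Lemma 4.7. If $v>u_0$, then

$$\dot\vartheta=k+\tilde\chi B_u+\tilde\chi_uB\in[k,k+1).$$

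So $\tilde\chi_uB=0$ along the solution, and $\tilde\chi$ takes only the values $0$ and $1$ on it. If $\tilde\chi\equiv1$, it is a solution for $H^2$ off $C$, which is impossible. If $\tilde\chi\equiv0$, it is a solution for $\ell$, and $w=0$. Thus the nonzero 1-periodic solutions are again the circles of the cylinders.

**Step 5. Removing the solutions.** On a still smaller neighborhood $U''$ of $C$ we have $H^3=\ell+\varphi_-(v)$, and the frequencies of the $w_i$ stay a positive distance from $\mathbb Z$. Put

$$H^4=H^3+Y(u,|w|^2),$$

where $Y$ is smooth, supported in $U''$, finely small as a function of its two arguments, and satisfies

$$-1<\varphi_-'(u)+Y_u(u,0)<0\quad\text{on }U''\cap\{w=0\}.$$

To obtain $Y$, add bump functions with rapidly decreasing amplitudes. The first rises where $u<u_0$, and each later one rises where the preceding sum is strictly decreasing.

By Proposition 1.5, a nonzero 1-periodic solution for $H^4$ lies in some $U''$. There $H^4$ depends only on $u$ and the $|w_i|^2$, and the $w_i$ rotate with noninteger frequencies. So $w=0$. But then $k-1<\dot\vartheta<k$, which is impossible. Hence $0$ is the only 1-periodic solution for $H^4$.

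**Proof of Theorem 0.3:** Apply Corollary 1.6 to $H^4$. This gives a smooth $H$ satisfying (iii). Every change made above can be taken smaller in absolute value than a prescribed positive continuous function, and none takes place near $0$. This gives (i).

After Step 3 we had $\mathcal D>0$ for $z\ne0$, and $\mathcal D>\beta_1/2$ for large $|z|$, where $\beta_1$ belongs to the circle of least energy. The later changes are finely small and preserve these inequalities. Finally, $\mathcal D(H)>0$ says that $H/|z|^2$ increases along rays, so $H>0$ for $z\ne0$. This gives (ii). ∎

## §5. Subquadratic systems

Theorems 4.7 and 4.26 of [1] give all large periods under a bound on $H_z$ or a subquadratic differential inequality. For smooth Hamiltonians the following result contains both.

**Theorem 5.1:** *Let $H$ be smooth on $\mathbb R^{2n}$, with $H(z)\to\infty$ and $H(z)=o(|z|^2)$ as $|z|\to\infty$. Suppose its critical points form a bounded set. Then $\operatorname{Per}(H)$ contains all sufficiently large $T$.*

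**Proof:** We may assume $H\ge0$. Let $a>0$ bound $H$ on its critical set. In (1.1) take $T_2=2T_1$, $Q_\infty=|z|^2$, and $\Psi=\varrho(|z|^2-R_M)$, with $\varrho$ as in §3 and $R_M$ large. Then $K\le2|z|^2+b$, where $b$ depends on $T_1$ but not on $M$. So $f_K\ge-b$ on $\Sigma=E^+$.

As in [1], we translate the linking set. Let

$$D_l=\{\sqrt{T_1}\,(e+y):\ y\in(E^-\oplus E^0)\cap E_l,\ \|y\|\le R\}.$$

Since $K\ge|z|^2-C_M$, we have $f_K<-b$ on $\partial D_l$ for large $R$. Projection onto $E^-\oplus E^0$ and the Brouwer degree show that $\partial D_l$ links $\Sigma$.

We claim that if $T_1$ and $M$ are large, then

$$f_K\le-T_1(2a+1)\quad\text{on }D_l.\tag{5.2}$$

On $D_l$ we have $A=\pi T_1(1-\|y^-\|^2)$. So (5.2) is immediate when $\pi\|y^-\|^2\ge\pi+2a+1$. Otherwise

$$\|e+y\|_{L^2}\ge\max(1,|y^0|),\qquad\|e+y\|_{L^4}\le C(a)+|y^0| .$$

By the Cauchy–Schwarz inequality, $|e+y|\ge\frac12$ on a set of measure at least $\delta(a)>0$. Hence for $z=\sqrt{T_1}(e+y)$,

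$$\int_0^1\eta(H(z))\,dt\ge\delta(a)\min\Big(M,\ \min_{|\xi|\ge\sqrt{T_1}/2}H(\xi)\Big)\ge\pi+2a+1$$

for large $T_1$ and $M$. This proves (5.2).

Fix such a $T_1$. Lemma 1.4 gives $c$ with $-b\le c(T)\le-T_1(2a+1)<-Ta$. For large $M$, Theorem 1.2 yields an interval of $T$ on which a solution of action $c(T)$ lies in $\{H<M\}$. It is a solution for $TH$. It is nonconstant, since constant solutions for $TH$ have action at least $-Ta$. So $\operatorname{Per}(H)$ contains an interval, and the integer multiples of that interval cover a half line. ∎
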